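# Attainable Normal Targets for Proportional Reinsurance in Many Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which normal distributions an insurer can prescribe for its terminal surplus if the retention level of a proportional reinsurance can be changed only at $n$ equidistant dates. The surplus is a Brownian motion with drift, and the retention levels may depend on its whole past. We write $p$ and $q$ for the normalised target mean and variance, and $\|\cdot\|$ for the distance to the nearest integer.

First, we show that $q\le p\le\sqrt q$ is necessary, and that $p=q\in(0,1]$ is attainable exactly when $nq$ is an integer.

Second, for fixed $q\in(0,1)$ and all large $n$ with $\|nq\|\ge e^{-\sqrt n}$, we determine up to a constant factor the width of the layer of unattainable means above $q$. It is
$$\|nq\|^2\,n^{-1/2}\exp\big(-4\pi qn+2\kappa q\sqrt{2\pi n}\big),$$
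where $\kappa$ is an explicit model constant. Deterministic strategies miss a layer of width at least $\|nq\|/(4n)$. Two random retention levels suffice for this exponential improvement.

**Keywords:** reinsurance, distributional constraints, attainable distributions, Gaussian random walk, Skorokhod embedding.

**2020 MSC:** 91G05, 93B03, 60G40, 60G50.

## 1 Introduction

This paper studies the terminal surplus distributions available to an insurance company that renegotiates its reinsurance at finitely many dates. Prescribing the terminal law fixes the Value at Risk, the Expected Shortfall and all other law-invariant risk measures. However, before anything can be optimised under such a constraint, one needs to know whether the constraint can be met.

Our model is that of Colaneri, Eisenberg and Salterini [3], who minimise a ruin probability under a normal terminal constraint. They derive bounds on the target parameters from the deterministic strategies in two periods, discuss deterministic strategies in three periods, and leave the $n$-period model for future work. Avanzi, Lau and Steffensen [2] consider terminal solvency constraints in continuous time. Acciaio, Garcia Flores, Marini and Pammer [1] prescribe the terminal law of a jump process under continuously adjusted treaties. They solve their problem for targets that are monotone contractions of the uncontrolled law.

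Random strategies can produce exactly normal laws. De Meyer, Roynette, Vallois and Yor [5] found a bounded, non-constant stopping time at which a Brownian motion is normally distributed. Kleptsyn and Kurtzmann [7] disproved Cantelli's conjecture by constructing a non-constant $\varphi\ge0$ such that $X+\varphi(X)Y$ is normal for independent standard normal $X,Y$. These examples have no drift, so the control cannot move the mean. In reinsurance, the retention level acts on both the mean and the variance. This raises a question which, to our knowledge, has not been considered: do adapted strategies reach normal targets that deterministic ones cannot, and if so, which ones?

After normalisation, a target is a pair $(p,q)$. Continuous updating reaches all of the region $q\le p\le\sqrt q$. With $n$ dates, deterministic strategies miss a layer along the edge $p=q$ whose width is typically of order $1/n$. We show that adapted strategies also miss a layer, unless $nq$ is an integer. For fixed $q\in(0,1)$ and large $n$, however, this layer is exponentially thin. If $\|nq\|\ge e^{-\sqrt n}$, we find its width up to a constant factor (Theorem 5.1). Consequently, for almost every $q$, a target at distance $\epsilon\downarrow0$ from the edge needs asymptotically $\log(1/\epsilon)/(4\pi q)$ dates. Deterministic strategies need at least a power of $1/\epsilon$.

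Near the edge, the problem resembles a Skorokhod embedding problem for a Gaussian random walk. We refer to Obłój [8] for a survey and to Cox and Obłój [4] for the simple random walk. From this theory we borrow the description of a stopping rule by its occupation measure, see Rost [10], and the idea of filling that measure as early as possible, as in the embedding of Root [9]. Our lower bounds evaluate a form of Wald's identity [11] at a complex point.

We proceed in four steps. Section 2 sets up the model, and Section 3 identifies targets that cannot be reached. Section 4 constructs the strategies. Section 5 combines the two bounds. Some closing remarks are collected in Section 6.

## 2 Reinsurance With a Normal Target in $n$ Periods

Let $W$ be a Brownian motion on $[0,T]$ with its completed natural filtration $(\mathcal F_t)$. Let $\lambda>0$ be the claim intensity and $\mu,\mu_2>0$ the first two moments of the claim size. Let $0<\eta<\theta$ be the safety loadings of the insurer and the reinsurer. Under retention levels $b_s\in[0,1]$, the net surplus is
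$$\bar X_t=\lambda\mu\int_0^t\big(\theta b_s-(\theta-\eta)\big)\,ds+\sqrt{\lambda\mu_2}\int_0^tb_s\,dW_s .$$
An $n$-period strategy is a sequence $(b_0,\dots,b_{n-1})$, where $b_k\in[0,1]$ is $\mathcal F_{kT/n}$-measurable and applies on $(kT/n,(k+1)T/n]$. The target is $\bar X_T\sim N(MT,\delta^2T)$ with $\delta>0$. We put
$$p=\frac{M+\lambda\mu(\theta-\eta)}{\lambda\mu\theta},\qquad q=\frac{\delta^2}{\lambda\mu_2},\qquad \kappa=\theta\mu\sqrt{\frac{\lambda T}{\mu_2}},\qquad a=\frac{\kappa}{\sqrt n}.$$
Let $Z_k=\sqrt{n/T}\,(W_{(k+1)T/n}-W_{kT/n})$ and
$$Y_k=\sum_{j<k}b_j(a+Z_j).$$
Then $\bar X_T=\sqrt{\lambda\mu_2T/n}\;Y_n-\lambda\mu(\theta-\eta)T$, and the constraint becomes
$$Y_n\sim N\big(a(v+\Delta),v\big),\qquad v=nq,\quad \Delta=n(p-q).\tag{1}$$
We call $(p,q)$ *attainable in $n$ periods* if some strategy fulfils (1).

Let $\psi(\zeta)=a\zeta+\zeta^2/2$ for $\zeta\in\mathbb C$. Each $Y_k$ has all exponential moments, and $\mathbb E[e^{\zeta Y_{k+1}}\mid\mathcal F_{kT/n}]=e^{\zeta Y_k+\psi(b_k\zeta)}$. Hence (1) implies
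$$e^{v\psi(\zeta)+a\Delta\zeta}-1=\sum_{k=0}^{n-1}\mathbb E\Big[e^{\zeta Y_k}\Big(e^{b_k^2\psi(\zeta)+ab_k(1-b_k)\zeta}-1\Big)\Big].\tag{2}$$
This gives a first restriction on the target.

**Lemma 2.1.** If a strategy fulfils (1), then $q\le p\le\sqrt q$ and
$$\sum_{k=0}^{n-1}\mathbb E\big[e^{-2aY_k}b_k(1-b_k)\big]\le e^{a^2/2}\Delta.\tag{3}$$

*Proof.* Since $\psi(-2a)=0$, equation (2) yields
$$1-e^{-2a^2\Delta}=\sum_k\mathbb E\big[e^{-2aY_k}\big(1-e^{-2a^2b_k(1-b_k)}\big)\big].$$
Thus $\Delta\ge0$, and (3) follows from $xe^{-x}\le1-e^{-x}\le x$. For real $\zeta$ we have $\psi\ge-a^2/2$, so $\mathbb E[e^{\zeta Y_n}]\ge e^{-na^2/2}$. Choosing $\zeta=-ap/q$ gives $p^2\le q$. ∎

In particular, $q\le1$. If $q=1$, the only possible target is $p=1$, which is reached without reinsurance. From now on, $0<q<1$.

**Example 2.2 (Deterministic strategies).** A deterministic strategy fulfils (1) exactly when $\sum b_k=np$ and $\sum b_k^2=nq$. Let $f$ be the fractional part of $nq$. On the polytope $\{u\in[0,1]^n:\sum u_k=nq\}$, the concave function $\sum\sqrt{u_k}$ has maximum $n\sqrt q$. Its minimum $\lfloor nq\rfloor+\sqrt f$ is taken at the vertices. By connectedness, deterministic strategies attain precisely the targets with
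$$q+\frac{\sqrt f-f}{n}\le p\le\sqrt q.\tag{4}$$
Note that $\|nq\|/4\le\sqrt f-f\le1/4$.

**Remark 2.3 (Continuous time).** If the contract can be changed at any time, every target with $q\le p\le\sqrt q$ is reached. One uses the retention $q/p$ up to time $Tp^2/q$ and the retention $0$ afterwards. Any further restriction is therefore caused by the fixed dates.

## 3 Targets That Cannot Be Reached

By (3), a small $\Delta$ forces most retention levels to be close to $0$ or $1$. To exploit this, we choose $\zeta$ so that the last bracket in (2) vanishes at both values. For $j\in\mathbb Z$, let
$$\omega_j=\sqrt{a^2+4\pi ij}\quad(\operatorname{Re}\omega_j>0),\qquad \rho=\sqrt{2\pi}.$$
Then $\psi(-a\pm\omega_j)=2\pi ij$. From $2(\operatorname{Re}\omega_j)^2=|\omega_j|^2+a^2$ we get
$$\operatorname{Re}\omega_j\ge\max\big(a,\ \rho\sqrt{|j|},\ |\omega_j|/\sqrt2\big),\qquad \operatorname{Re}\omega_1\le\rho+a^2.\tag{5}$$

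### 3.1 A fixed number of periods

**Proposition 3.1.** For every $n$ there is $c_n>0$, depending only on $n$ and $\kappa$, such that every attainable target satisfies $p-q\ge c_n\|nq\|^2$. In particular, $(q,q)$ is attainable in $n$ periods if and only if $nq$ is an integer.

*Proof.* Take $\zeta=-a-\omega_1$ in (2) and write $\beta=-\operatorname{Re}\zeta$. We use the inequalities $4\|t\|\le|e^{2\pi it}-1|\le2\pi\|t\|$, $\|b^2\|\le4b^2(1-b)$, and $|e^z-1|\le|z|$ for $\operatorname{Re}z\le0$. They give
$$4\|v\|\le a|\zeta|\Delta+\sum_k\mathbb E\big[e^{-\beta Y_k}(8\pi b_k+a|\zeta|)\,b_k(1-b_k)\big].\tag{6}$$
By the Cauchy–Schwarz inequality and (3),
$$\Big(\sum_k\mathbb E\big[e^{-\beta Y_k}b_k(1-b_k)\big]\Big)^2\le e^{a^2/2}\Delta\sum_k\mathbb E\big[e^{-2(\beta-a)Y_k}\big]\le e^{a^2/2}\Delta\,n\,e^{2n\beta^2}.$$
As $\Delta\le n$, the right-hand side of (6) is at most $\sqrt\Delta$ times a constant depending on $n$ and $\kappa$. This proves the inequality. For integer $nq$, the target $(q,q)$ is attainable by (4). ∎

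The obstruction can also be phrased for stopping rules. If a random walk with $N(a,1)$ steps, $a>0$, is normally distributed at a bounded stopping time, then the variance of that normal law is an integer. Indeed, all $b_k$ lie in $\{0,1\}$, so the identity in the proof of Lemma 2.1 gives $\Delta=0$.

### 3.2 Many periods

We now fix $q$ and $\kappa$ and let $n$ grow. For later use, we allow any $v\in[nq-1,nq]$. Given $D\in[e^{-\sqrt n},1]$ and $\ell\in\mathbb R$, define
$$L=2\rho v-\frac{\log(D\sqrt v)}{\rho}-\ell,\qquad \Delta_0(v)=\sqrt v\,e^{-4\pi v+2\rho av}.$$
The positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $q$ and $\kappa$. They may change from line to line. All statements are meant for large $n$. The threshold for $n$ may depend on $\ell$ and on the constant $K$ of Section 4, but not on $v$ or $D$. In particular, we assume $a\le1$.

**Lemma 3.2.** We have $L/v\to2\rho$ and
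$$v^{-1/2}e^{\rho L-L^2/(2v)}\asymp e^{\rho\ell}D,\qquad De^{(a-\rho)L}\asymp e^{\rho\ell}D^2\Delta_0(v).\tag{7}$$

*Proof.* Write $L=2\rho v-y$. Then $e^{\rho y}=e^{\rho\ell}D\sqrt v$ and $|y|\le\sqrt n$. The two left-hand sides in (7) equal $v^{-1/2}e^{\rho y-y^2/(2v)}$ and $De^{-4\pi v+2\rho av+\rho y-ay}$. Both $y^2/v$ and $ay$ are bounded. ∎

**Proposition 3.3.** Let $v=nq$, where $n$ is large and $\|v\|\ge e^{-\sqrt n}$. If a strategy fulfils (1), then $\Delta\ge c\,\|v\|^2\Delta_0(v)$.

*Proof.* Let $D=\|v\|$. We split the sum in (6) at the level $-L$. For the part below this level, consider
$$\phi(y)=\big(e^{3(y+L)}+e^{6(y+L)}\big)^{-1}.$$
We have $(\log\phi)'\in(-6,-3)$ and $(\log\phi)''\ge-9/4$. Hence $\phi''\ge6\phi$ and
$$ab\,\phi'+\tfrac12b^2\phi''\ge(3b^2-6ab)\phi\ge(b^2+ab-7a^2)\phi.$$
Itô's formula and Gronwall's inequality, applied over one period, give
$$e^{7a^2}\mathbb E[\phi(Y_{k+1})]\ge\mathbb E\big[(1+b_k^2+ab_k)\phi(Y_k)\big].$$
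Multiplying by $e^{7a^2k}$ and summing, we obtain
$$\sum_k\mathbb E\big[(b_k^2+ab_k)\phi(Y_k)\big]\le e^{7\kappa^2}\mathbb E[\phi(Y_n)].\tag{8}$$

Let $\nu$ be the density of $Y_n$. By log-concavity, $\nu(y)\le\nu(-L)e^{s(y+L)}$, where $s=(L+anp)/v\to2\rho\in(3,6)$. Using $anp\ge av$ and (7), we get
$$\mathbb E[\phi(Y_n)]\le C\nu(-L)\le Cv^{-1/2}e^{-L^2/(2v)-aL}\le Ce^{\rho\ell}De^{-(\rho+a)L}.\tag{9}$$

By (5), $2a\le\beta\le3$ and $e^{\beta L}\le Ce^{(\rho+a)L}$. Therefore,
$$e^{-\beta y}\le\begin{cases}Ce^{(\rho-a)L}e^{-2ay},&y\ge-L,\\ Ce^{(\rho+a)L}\phi(y),&y<-L.\end{cases}$$
We insert this into (6), using (3) in the first case and (8)–(9) in the second. This gives
$$4D\le Ce^{(\rho-a)L}\Delta+Ce^{\rho\ell}D.$$
Fix $\ell$ so that the last term is at most $D$. Then $\Delta\ge cDe^{(a-\rho)L}$, and (7) completes the proof. ∎

## 4 Reaching Targets Close to the Edge

In this section, we show that Proposition 3.3 gives the correct order. Let $v\in[nq-1,nq]$ and $\max(\|v\|,e^{-\sqrt n})\le D\le1$. For a constant $K$ to be chosen later, put
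$$\Delta=KD^2\Delta_0(v),\qquad \sigma=a\Delta,\qquad m=\lfloor v-\tfrac12\rfloor,\qquad \varepsilon=De^{-\rho L}.$$
Then $v-m\in[\frac12,\frac32)$ and, for large $n$, $\sigma\le\Delta\le De^{-v}$.

Let $\gamma_t$ be the density of $N(at,t)$ for $t>0$, and let $\gamma_t=0$ for $t\le0$. Set $\tilde\gamma_t=\gamma_t(\cdot-\sigma)$, so that $\tilde\gamma_v$ is the target density. We write $P_b$ for the convolution with $N(ab,b^2)$, and
$$P=P_1,\qquad \bar P=\int_0^1P_b\,db,\qquad H\phi=\int_0^1\gamma_t*\phi\,dt.$$

### 4.1 Two random retention levels

The insurer buys no reinsurance in the first $m$ periods, so $Y_m$ has density $\gamma_m$. We describe the next two periods by two functions. The function $g(x)$ is the expected density of periods started at $x$ with retention $1$. The function $w(x,b)$ plays the same role for retentions $b\in(0,1)$.

**Lemma 4.1.** Let $g(x)$, $A(x)$ and $w(x,b)$ be nonnegative and measurable, and let $\bar w=\int_0^1w(\cdot,b)\,db$. Suppose that
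$$(P-I)g+\int_0^1(P_b-I)w(\cdot,b)\,db=\tilde\gamma_v-\gamma_m,\tag{10}$$
$$\bar w\le A,\qquad \int_0^1P_bw(\cdot,b)\,db\le PA,\tag{11}$$
$$A\le\min(\gamma_m,\tilde\gamma_{v-1}),\qquad g+2A\le\gamma_m+\tilde\gamma_{v-1}.\tag{12}$$
Then there is a strategy with $b_0=\dots=b_{m-1}=1$ for which $Y_{m+2}$ has density $\tilde\gamma_v$.

*Proof.* Let $g_1=\min(g,\gamma_m-\bar w)\ge0$ and $g_2=g-g_1$. By (11) and (12), $0\le g_2\le\tilde\gamma_{v-1}-A$. Hence $Pg_2+\int P_bw\,db\le\tilde\gamma_v$. Equation (10) can be written as
$$(\gamma_m-\bar w-g_1)+\int_0^1P_bw(\cdot,b)\,db+(Pg_1-g_2)+Pg_2=\tilde\gamma_v.\tag{13}$$
The first bracket vanishes wherever $g_2>0$. It follows that $g_2\le Pg_1$ everywhere.

Given $Y_m=x$, choose $b_m=1$ with probability $g_1(x)/\gamma_m(x)$, choose $b_m\in(0,1)$ with density $w(x,\cdot)/\gamma_m(x)$, and let $b_m=0$ otherwise. If $b_m=1$ and $Y_{m+1}=x$, choose $b_{m+1}=1$ with probability $g_2(x)/Pg_1(x)$. In all other cases, let $b_{m+1}=0$.

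The Brownian bridge of the first period is independent of all $Z_k$ and supplies the randomness for these choices. Thus the strategy is adapted. The density of $Y_{m+2}$ is the left-hand side of (13). ∎

### 4.2 The solution without partial reinsurance

For $w=0$, equation (10) is solved by the first of the two functions
$$G=\sum_{k\ge0}(\gamma_{m+k}-\tilde\gamma_{v+k}),\qquad F=\sum_{k\ge1}(\tilde\gamma_{v-k}-\gamma_{m-k}).$$
The first series converges absolutely because $\gamma_t(x)\le t^{-1/2}e^{ax-a^2t/2}$. The second is a finite sum. The next lemma identifies their difference.

**Lemma 4.2.** For $|x|\ge1$,
$$G(x)=F(x)+\Theta(x)+\alpha_0e^{2ax}\mathbf 1_{\{x<0\}},\qquad \alpha_0=\frac{1-e^{-2a\sigma}}a,$$
where, for $\pm x\ge1$,
$$\Theta(x)=\sum_{j\ne0}c_j^\pm e^{(a\mp\omega_j)x},\qquad c_j^\pm=\frac{1-e^{2\pi ijv-(a\mp\omega_j)\sigma}}{\omega_j}.$$
Moreover,
$$\sum_{j\neq0}|c_j^\pm|\,|\omega_j|^2e^{-y\operatorname{Re}\omega_j}\le CDe^{-\rho y},\qquad y\ge1.\tag{14}$$
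In particular, $\Theta$, $\Theta'$ and $\Theta''$ are bounded in modulus by $CDe^{ax-\rho|x|}$.

*Proof.* For $y\ne0$, the function $t\mapsto\gamma_t(y)$ is smooth and rapidly decreasing on $\mathbb R$. The resolvent formula for Brownian motion gives
$$\int_0^\infty e^{-2\pi ijt}\gamma_t(y)\,dt=\omega_j^{-1}e^{ay-\omega_j|y|}.$$
By Poisson summation,
$$\sum_{k\in\mathbb Z}\gamma_{s+k}(y)=\sum_{j\in\mathbb Z}\omega_j^{-1}e^{2\pi ijs+ay-\omega_j|y|}.$$
Apply this with $(s,y)=(m,x)$ and $(s,y)=(v,x-\sigma)$, and subtract. This gives the decomposition, with $\alpha_0$ coming from $j=0$.

For $\zeta=a\mp\omega_j$, (5) gives $|\zeta|\le2|\omega_j|\le3\operatorname{Re}\omega_j$. The numerator of $c_j^\pm$ is at most $2\pi|j|\|v\|+\sigma|\zeta|e^{\sigma|\zeta|}$ in modulus. Since $\|v\|\le D$ and $\sigma\le\min(D,1/6)$, we obtain $|c_j^\pm|\le CD|j|e^{\operatorname{Re}\omega_j/2}$. The sum in (14) is therefore at most
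$$CD\sum_{j\ne0}j^2e^{-\rho\sqrt{|j|}(y-1/2)}\le CDe^{-\rho y}.\qquad∎$$

This explains the constant $4\pi$. The term $\Theta$ oscillates and has size roughly $e^{-\rho|x|}$, whereas $g$ must be nonnegative with tails of size roughly $e^{-x^2/(2v)}$. The two sizes meet near $|x|=2\rho v$, where both equal $e^{-4\pi v}$. We will therefore remove $\Theta$ beyond $\pm L$.

To measure the room available for corrections, put $z=|x|-L$ and
$$\mathcal E(x)=\begin{cases}e^{ax-\rho z},&z\le0,\\ e^{ax-z^2/14},&z>0.\end{cases}$$

**Lemma 4.3.** There is $\Lambda\ge1$, depending only on $q$ and $\kappa$, with the following properties.

(i) For $|x|>\Lambda\sqrt v$, each of $F$, $\gamma_m+\tilde\gamma_{v-1}-F$, $\gamma_m$ and $\tilde\gamma_{v-1}$ is at least $c\,e^{\rho\ell}\varepsilon\,\mathcal E(x)$.

(ii) For $|x|\le\Lambda\sqrt v$, each of $G$, $\gamma_m+\tilde\gamma_{v-1}-G$, $\gamma_m$ and $\tilde\gamma_{v-1}$ is at least $c\,v^{-1/2}$.

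*Proof.* (i) We claim that, for $\Lambda$ large enough,
$$\gamma_{t'}(x-\tau')\ge e^{x^2/(8v^2)}\gamma_t(x-\tau)\qquad\text{if } t+\tfrac12\le t'\le v,\quad \tau,\tau'\in\{0,\sigma\}.\tag{15}$$
We may assume $t>0$. Let $\tau(u)$ interpolate linearly between $\tau$ and $\tau'$ on $[t,t']$. Its slope $s$ satisfies $|s|\le2\sigma$, and
$$\frac d{du}\log\gamma_u\big(x-\tau(u)\big)=\frac{(x-\tau(u)+su)^2-u-(a+s)^2u^2}{2u^2}.$$
The numerator is at least $(|x|-1)^2-Cv$, which exceeds $x^2/2$ if $\Lambda$ is large. Integration gives (15).

By (15), all terms are nonnegative in the sum defining $F$ and in
$$\gamma_m+\tilde\gamma_{v-1}-F=\sum_{k\ge0}(\gamma_{m-k}-\tilde\gamma_{v-2-k}).$$
We keep only the first terms and use (15) once more, with $t=v-3$. All four functions are then at least
$$\min\Big(1,\frac{x^2}{8v^2}\Big)\gamma_{v-3}(x)\ge c\,\min\Big(1,\frac{x^2}{v^2}\Big)e^{ax-\rho|x|}\,\Xi(|x|),$$
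where $\Xi(y)=v^{-1/2}\exp\big(\rho y-\frac{y^2}{2(v-3)}\big)$.

For $\sqrt v\le y\le v$ we have $v^{-1}\Xi(y)\ge v^{-3/2}e^{\sqrt v}\ge e^{\rho\ell}D$. By (7), $\Xi(L)\ge ce^{\rho\ell}D$. As $\Xi$ is log-concave, a bound of this form holds on all of $[v,L]$. This proves (i) for $|x|\le L$, where $\varepsilon\mathcal E(x)=De^{ax-\rho|x|}$. For $z>0$, the claim follows from
$$e^{-\rho z}\,\Xi(L+z)\ge\Xi(L)\,e^{-6z-z^2/(2(v-3))}\ge c\,\Xi(L)\,e^{-z^2/14}.$$

(ii) Let $|y|\le\Lambda\sqrt v+1$ and $t\ge v/2$. Then $\gamma_t(y)\asymp t^{-1/2}e^{-a^2t/2}$, and differentiation gives
$$|\partial_t\gamma_t(y)|\le Ct^{-3/2},\qquad|\partial_t^2\gamma_t(y)|\le Ct^{-5/2},\qquad|\partial_y\gamma_t(y)|\le Ce^{-a^2t/2}.$$
Replacing $\tilde\gamma$ by $\gamma$ thus changes $G$ by at most $C\sigma/a^2=O(v^{-3/2})$. By Taylor's formula,
$$\gamma_{m+k}-\gamma_{v+k}=(v-m)(\gamma_{m+k}-\gamma_{m+k+1})+O\big((m+k)^{-5/2}\big).$$
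Summing over $k$ yields $G=(v-m)\gamma_m+O(v^{-3/2})$. Also, $\tilde\gamma_{v-1}=\gamma_m+O(v^{-3/2})$. The claim follows because $\gamma_m\asymp v^{-1/2}$ and $\frac12\le v-m<\frac32$. ∎

### 4.3 Removing the oscillation

Partial reinsurance will be concentrated near $\pm L$. For $s\in\{2,4,6\}$, let
$$B_s(x)=e^{aL}e^{-(x-L)^2/(2s)}+e^{-aL}e^{-(x+L)^2/(2s)}.$$
Uniformly in $b\in[0,1]$, we have
$$P_bB_4\le CB_6,\qquad PB_6\ge cB_6,\qquad cB_2\le HB_2\le CB_4.\tag{16}$$
The upper bounds are Gaussian convolutions. The lower bounds hold because the kernels of $P$ and $H$ give mass at least $c$ to each of $[-1,0]$ and $[0,1]$.

For $|x|\ge6$, the summand of $B_6$ with the nearer centre is the larger one. It is at most $e^{ax+|z|-z^2/12}$. Hence,
$$B_2\le B_4\le B_6\le C\mathcal E\qquad\text{for }|x|\ge6.\tag{17}$$

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(x)=\chi_0(|x|-L)$. We first exchange $\chi\Theta$ for a signed density of partial retentions.

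**Lemma 4.4.** There is a real function $w_1$ with $|w_1(x,b)|\le C\varepsilon B_2(x)$ and
$$\int_0^1(P_b-I)w_1(\cdot,b)\,db=(P-I)(\chi\Theta).$$

*Proof.* Let $\Psi=H(\chi\Theta)$. By the heat equation, $(P-I)(\chi\Theta)=\frac12\Psi''-a\Psi'$. With $h(b)=6b(1-b)$, define
$$w_1(\cdot,b)=-h'(b)\Psi+h(b)\,(a\Psi'-b\Psi'').$$
Since $\partial_bP_b\Psi=P_b(b\Psi''-a\Psi')$, we have $P_bw_1=-\partial_b(hP_b\Psi)$. Thus $\int_0^1P_bw_1\,db=0$. Further, $\int_0^1w_1\,db=a\Psi'-\frac12\Psi''$. This proves the identity.

It remains to show that $|\Psi^{(k)}|\le C\varepsilon B_2$ for $k=0,1,2$. Consider one term of $\chi\Theta$ on the right half-line. With $\zeta=a-\omega_j$ and $y=x-L$, it equals $c_j^+e^{\zeta L}\chi_0(y)e^{\zeta y}$. Note that $\operatorname{Re}\zeta<0$. Let
$$\phi_1(y)=\big(\chi_0(y)e^{\zeta y}\big)^{(k)},\qquad \phi_2(y)=\phi_1(y)-\zeta^ke^{\zeta y}.$$
As $\psi(-\zeta)=2\pi ij\neq0$, we have $He^{\zeta\,\cdot}=e^{\zeta\,\cdot}\int_0^1e^{2\pi ijt}dt=0$. Therefore $H\phi_1=H\phi_2$.

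Both functions are bounded by $C|\omega_j|^2e^{y\operatorname{Re}\zeta}$. The first vanishes for $y<0$ and the second for $y>1$. So, for every real $\tau$, one of them is bounded on all of $\mathbb R$ by $C|\omega_j|^2e^{|\tau|-\tau y}$. This is $\phi_1$ if $\tau\le-\operatorname{Re}\zeta$, and $\phi_2$ otherwise. It follows that
$$|H\phi_1(y)|\le C|\omega_j|^2e^{2|\tau|-\tau y+\tau^2/2}\qquad\text{for all }\tau,y\in\mathbb R.$$
Choosing $\tau=y$ gives $|H\phi_1(y)|\le C|\omega_j|^2e^{-y^2/4}$. By (14), the right half-line contributes at most $C\varepsilon e^{aL}e^{-(x-L)^2/4}$ to $|\Psi^{(k)}|$.

On the left half-line, we apply the mirrored argument to $\chi_0(-y)e^{\zeta y}$, with $\zeta=a+\omega_j$ and $y=x+L$. The contribution is at most $C\varepsilon e^{-aL}e^{-(x+L)^2/4}$. ∎

To make $w_1$ nonnegative, we add a positive function $w_0$. We take it in the range of $H$, so that it creates no new oscillation. Its size is chosen to cancel the term $\alpha_0e^{2ax}$ in Lemma 4.2.

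**Lemma 4.5.** There are a number $r\asymp\Delta e^{-aL}$ and functions $w_0(x)$, $J(x)$ such that
$$(P-I)J=(\bar P-I)w_0,\qquad crB_2\le w_0\le CrB_4,\qquad |J|\le C\Delta,$$
and
$$\big|J(x)-\alpha_0e^{2ax}\mathbf 1_{\{x<0\}}\big|\le Cr\,\mathcal E(x)\qquad\text{for }|x|\ge6.$$

*Proof.* Let $\xi=U(a+Z)$, where $U$ is uniform on $(0,1)$ and $Z$ is an independent standard normal variable. Define
$$u(x)=\int_0^\infty\gamma_t(x)\,dt=\frac{\min(1,e^{2ax})}a,\qquad V(x)=u(x)-\mathbb E[u(x-\xi)],$$
$$\alpha=\frac{1-\mathbb E[e^{-2a\xi}]}a=\frac1a\int_0^1\big(1-e^{-2a^2b(1-b)}\big)\,db\asymp a.$$
The function $V_0(x)=V(x)-\alpha e^{2ax}\mathbf 1_{\{x<0\}}$ is given by
$$V_0(x)=\begin{cases}a^{-1}\mathbb E\big[1-e^{-2a(\xi-x)^+}\big],&x\ge0,\\ a^{-1}\mathbb E\big[e^{2a(x-\xi)^+}-1\big],&x<0.\end{cases}$$
As $a\le1$ and $|\xi|\le1+|Z|$, we get $|V_0(x)|\le\mathbb E[e^{2(|\xi|-|x|)^+}-1]\le Ce^{-x^2/4}$. In particular, $|V|\le C$.

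Let $R=rB_2$, where $r$ is determined by
$$\alpha\int_{\mathbb R}e^{-2ay}R(y)\,dy=\alpha_0.\tag{18}$$
We have $\alpha_0\asymp a\Delta$ and
$$e^{-2ay}B_2(y)=e^{4a^2}\Big(e^{-aL}e^{-(y-L+4a)^2/4}+e^{aL}e^{-(y+L+4a)^2/4}\Big).\tag{19}$$
Hence $r\asymp\Delta e^{-aL}$.

Set $w_0=HR$ and $J=V*R=(I-\bar P)(u*R)$. The required identity follows from $(P-I)(u*R)=-HR$. The bounds on $w_0$ follow from (16), and $|J|\le C\int R\le C\Delta$.

Finally, by (18),
$$J(x)-\alpha_0e^{2ax}\mathbf 1_{\{x<0\}}=V_0*R(x)+\begin{cases}\alpha e^{2ax}\int_x^\infty e^{-2ay}R(y)\,dy,&x>0,\\[2pt] -\alpha e^{2ax}\int_{-\infty}^xe^{-2ay}R(y)\,dy,&x<0.\end{cases}$$
The first term is bounded by $CrB_4$, so (17) applies to it. For $x>0$, the second term is at most $\alpha\int_x^\infty R$. For $x<0$, we estimate it with (19). In both cases, its modulus is at most $Cr\,e^{ax-az-(z^+)^2/5}\le Cr\,\mathcal E(x)$, where $z=|x|-L$. ∎

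### 4.4 The strategy

**Proposition 4.6.** There is a constant $K$, depending only on $q$ and $\kappa$, such that the following holds for all large $n$. For every $v\in[nq-1,nq]$ and every $D$ with $\max(\|v\|,e^{-\sqrt n})\le D\le1$, there is a strategy with $b_0=\dots=b_{m-1}=1$ and
$$Y_{m+2}\sim N\big(a\big(v+KD^2\Delta_0(v)\big),\,v\big).$$

*Proof.* Write $K=K_1e^{\rho\ell}$. By (7), the number $r$ in Lemma 4.5 satisfies $r\asymp K_1\varepsilon$. We can therefore fix $K_1$, depending only on $q$ and $\kappa$, such that $w_0\ge|w_1|$. From now on, $r\asymp\varepsilon$. Let
$$w=w_0+w_1,\qquad g=G-\chi\Theta-J.$$
Then $0\le w\le C\varepsilon B_4$. Equation (10) holds by Lemmas 4.4 and 4.5. By (16), condition (11) holds with $A=C\varepsilon B_6$ for a suitable $C$. It remains to check $g\ge0$ and (12).

For $|x|>\Lambda\sqrt v$, Lemma 4.2 gives
$$g-F=(1-\chi)\Theta+\alpha_0e^{2ax}\mathbf 1_{\{x<0\}}-J.$$
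The first term vanishes for $|x|>L+1$ and is bounded by $CDe^{ax-\rho|x|}$ elsewhere. Together with Lemma 4.5 and (17), this yields
$$|g-F|+2A\le C\varepsilon\,\mathcal E,$$
where $C$ does not depend on $\ell$. Fix $\ell$ so large that this is below the bound $ce^{\rho\ell}\varepsilon\mathcal E$ of Lemma 4.3(i). Then $g\ge0$ and (12) hold for these $x$.

For $|x|\le\Lambda\sqrt v$, we have $\chi(x)=0$ and $|g-G|+2A\le C\Delta\le Ce^{-v}$. For large $n$, this is below the bound of Lemma 4.3(ii). Thus $g\ge0$ and (12) hold everywhere, and Lemma 4.1 gives the strategy. ∎

## 5 The Range of Attainable Means

We can now combine the two bounds. Let
$$\epsilon_n=n^{-1/2}\exp\big(-4\pi qn+2\kappa q\sqrt{2\pi n}\big),$$
so that $\Delta_0(nq)/n=\sqrt q\,\epsilon_n$.

**Theorem 5.1.** Fix $q\in(0,1)$ and $\kappa>0$. There are $c,C>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $p\in[q,\sqrt q]$.

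(i) If $\|nq\|\ge e^{-\sqrt n}$ and $p-q<c\,\|nq\|^2\epsilon_n$, then $(p,q)$ is not attainable in $n$ periods.

(ii) If $p-q\ge C\max\big(\|nq\|,e^{-\sqrt n}\big)^2\epsilon_n$, then $(p,q)$ is attainable in $n$ periods. All but at most two retention levels can be chosen deterministic.

*Proof.* Part (i) is Proposition 3.3. For (ii), let $v=nq$, $\Delta=n(p-q)$ and $C=K\sqrt q$. For large $n$ we have $K\Delta_0(v)<1/4$ and $v+3\le n$. We distinguish three cases.

If $\Delta\le K\Delta_0(v)$, then $\Delta=KD^2\Delta_0(v)$ for some $D$ allowed in Proposition 4.6. We use that strategy and set all later retention levels to zero.

If $K\Delta_0(v)<\Delta<1/4$, the intermediate value theorem gives $b\in[0,\frac12]$ with
$$b(1-b)+K\Delta_0(v-b^2)=\Delta.$$
We apply Proposition 4.6 with variance $v-b^2$ and $D=1$. We then use the retention $b$ for one period and zero afterwards. The resulting law is $N(a(v+\Delta),v)$.

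If $\Delta\ge1/4$, a deterministic strategy exists by (4). ∎

The condition $\|nq\|\ge e^{-\sqrt n}$ is mild. For rational $q$, it holds for all large $n$ with $nq\notin\mathbb Z$, and for $nq\in\mathbb Z$ the whole interval $[q,\sqrt q]$ is attainable. For irrational $q$ that is not a Liouville number, it holds for all large $n$.

The theorem also shows how many contract dates a given target requires. Let $n^*(\epsilon)$ be the least $n$ for which $(q+\epsilon,q)$ is attainable. Let $n^*_{\rm det}(\epsilon)$ be the corresponding number for deterministic strategies.

**Corollary 5.2.** Let $q\in(0,1)$ satisfy $\|nq\|\ge c_0n^{1-\tau}$ for all $n\ge1$, with some $c_0>0$ and $\tau\ge2$. Then, as $\epsilon\downarrow0$,
$$n^*(\epsilon)\sim\frac{\log(1/\epsilon)}{4\pi q},\qquad\text{whereas}\qquad n^*_{\rm det}(\epsilon)\ge\Big(\frac{c_0}{4\epsilon}\Big)^{1/\tau}.$$

*Proof.* By Proposition 3.1, $n^*(\epsilon)\to\infty$. Both thresholds in Theorem 5.1 equal $e^{-4\pi qn+o(n)}$, which gives the first claim. By (4), a deterministic strategy requires $n\epsilon\ge\|nq\|/4\ge c_0n^{1-\tau}/4$. ∎

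The assumption holds with $\tau=2$ for quadratic irrationals, and with any $\tau>2$ for almost every $q$.

## 6 Conclusions

We have studied which normal terminal laws are compatible with $n$ equidistant reinsurance dates. The answer depends on whether the target variance is an integer multiple of the variance of one period without reinsurance. If it is, every mean available in Remark 2.3 can be reached. If it is not, every adapted strategy misses the lowest of these means. For fixed $q\in(0,1)$ and many periods, two random retention levels reduce the missed range to an exponentially small one. When $\|nq\|\ge e^{-\sqrt n}$, further adaptivity improves its width by at most a constant factor.

Some points remain open. We have not identified the constants in Theorem 5.1, nor decided whether the attainable means between the two thresholds form an interval. For $0<\|nq\|<e^{-\sqrt n}$, we have shown that the layer is nonempty and bounded its width from above, but its exact order is not determined. Finally, the strategies constructed here only meet the constraint. Minimising the ruin probability for the newly attainable targets is a separate problem.

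## References

[1] B. Acciaio, B. Garcia Flores, A. Marini and G. Pammer. Dynamic reinsurance via martingale transport. arXiv:2601.10375, 2026.

[2] B. Avanzi, H. Lau and M. Steffensen. Optimal reinsurance design under solvency constraints. arXiv:2203.16108, 2022.

[3] K. Colaneri, J. Eisenberg and B. Salterini. Some optimisation problems in insurance with a terminal distribution constraint. *Scandinavian Actuarial Journal*, 2023(7):655–678. We refer to the version arXiv:2206.04680.

[4] A. M. G. Cox and J. Obłój. Classes of Skorokhod embeddings for the simple symmetric random walk. arXiv:math/0609330, 2006.

[5] B. de Meyer, B. Roynette, P. Vallois and M. Yor. On independent times and positions for Brownian motions. *Revista Matemática Iberoamericana*, 18:541–586, 2002.

[6] H. Schmidli. *Stochastic Control in Insurance*. Springer, 2008. (Background on the diffusion model of Section 2.)

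[7] V. Kleptsyn and A. Kurtzmann. A counterexample to the Cantelli conjecture through the Skorokhod embedding problem. *Annals of Probability*, 43(5):2250–2281, 2015.

[8] J. Obłój. The Skorokhod embedding problem and its offspring. *Probability Surveys*, 1, 2004.

[9] D. H. Root. The existence of certain stopping times on Brownian motion. *Annals of Mathematical Statistics*, 40:715–718, 1969.

[10] H. Rost. The stopping distributions of a Markov process. *Inventiones Mathematicae*, 14:1–16, 1971.

[11] A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15:283–296, 1944.
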